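# The Asymptotically Optimal Number of Species for Universal Spatial Distribution Approximation in Grand-Canonical Lattice Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chalk and Winfree proved that a grand-canonical model of anisotropic molecules with nearest-neighbor interactions can approximate every Euclidean-invariant distribution of molecular labels on a periodic cubic lattice. With $N$ positions and $k$ labels, their construction uses on the order of $k^N$ species. We determine how many species are necessary and sufficient, up to a factor $1+o(1)$, when $k\ge2$ is fixed, $N\to\infty$, and energies may be arbitrary real numbers. For Kullback–Leibler error $\varepsilon=\varepsilon(N)\to0$, the answer is

$$\sqrt{\frac{k^N}{1728\,N}\cdot\frac{\ln(1/\varepsilon)}{\ln(N^2/\varepsilon)}}.$$

For fixed $\varepsilon>0$, the second fraction becomes $h(\varepsilon)/\ln N$, where $h$ is the covering exponent of the probability simplex. Without the second fraction, the formula gives the number of species needed to represent every strictly positive invariant distribution *exactly*, with finite energies. The same results hold for isotropic molecules inside a fixed symmetry-breaking boundary, with no invariance assumption and with $2k^N$ in place of the first fraction.

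**2012 ACM Subject Classification** Theory of computation → Models of computation; Applied computing → Physics

**Keywords and phrases** universality, molecular programming, species complexity, lattice models, approximation rates

## 1 Introduction

A mixture of molecules is programmed by choosing which species it contains and how strongly each pair of them binds. Every species has to be designed and synthesized, so the number of species is a natural measure of the size of the program. Experiments with DNA have reached ten thousand distinct components [11]. How much spatial behavior can a given number of species provide?

The Boltzmann liquids framework [5] treats an equilibrium lattice mixture as a stochastic neural network whose weights are interaction energies. Chalk and Winfree [6] proved that this network is universal when each species carries one of $k$ labels and only the labels are observed. On a periodic cubic lattice with $N$ positions, anisotropic molecules can approximate any label distribution that is invariant under translations and rotations [6, Theorem 5]. Inside a fixed boundary, isotropic molecules can approximate any label distribution [6, Theorem 6]. For a target of full support, the two constructions use about $k^N/24$ and $Nk^N$ species. Chalk and Winfree expect exponentially many parameters to be necessary, but do not prove a lower bound for label distributions.

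Results for other models suggest that roughly the square root of these numbers should suffice. In tile self-assembly, allowing arbitrary pairs of glues to interact gives a nearly quadratic saving in tile types for squares [2]. Every translation-invariant tensor on a ring of $N$ sites of dimension $k$ is a translation-invariant matrix product state of bond dimension at most $Nk^{\lfloor N/2\rfloor}$ (see [3]), and nonnegative matrix product states correspond to hidden Markov models [8]. The exponent $N/2$ is therefore to be expected. To our knowledge, earlier work determines neither the polynomial factor, nor the leading constant, nor the dependence on the error.

In this paper we determine all three, for fixed $k\ge2$, $N\to\infty$, and unrestricted real energies. Put

$$m_*=\sqrt{\frac{k^N}{1728\,N}}\quad\text{(anisotropic, periodic)},\qquad m_*=\sqrt{2k^N}\quad\text{(isotropic, with boundary)}.$$

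Let $m(\varepsilon)$ be the least number of species that achieves Kullback–Leibler error below $\varepsilon$ for every target in the corresponding theorem of [6]. Let $m(0)$ be the least number that represents every strictly positive such target exactly. For any bounded $\varepsilon=\varepsilon(N)>0$, Theorems 9 and 10 give

$$m(0)\sim m_*,\qquad m(\varepsilon)\sim m_*\sqrt{\frac{h(\varepsilon)}{h(\varepsilon)+\ln N}}.$$

Here $h(\varepsilon)$ is the number of nats per outcome needed to describe a distribution to accuracy $\varepsilon$. For small $\varepsilon$ it equals $\frac12\ln(1/\varepsilon)+O(1)$.

With $m_*$ species there are asymptotically as many energies as the target has degrees of freedom, so the first formula says that almost no energy need be wasted. The second says that one energy is worth $h(\varepsilon)+\ln N$ nats. It can set one probability directly. It can also store another $\ln N$ nats, because a configuration may repeat the same contact on the order of $N$ times.

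Several ingredients are borrowed. From [6] we keep position-tagged species, repulsion between mismatched neighbors, and a leader species. Storing data in the interactions of all pairs is the idea of [2]. Matching a counting bound with one dominant table and negligible overhead follows Lupanov's method for circuits [10]. We choose representatives of symmetry classes by a version of the minimizer technique [12]. Packing digits into real parameters is known for neural networks as bit extraction [4, 15], although the equilibrium mechanism that reads them here is different. The lower bound uses Warren's method of counting sign patterns [14, 9].

## 2 Lattice Models and Label Distributions

### 2.1 Model assumptions

We use the two grand-canonical models for which [6] proves universality. Each position of a cubic lattice of side $L$ holds one molecule, only von Neumann neighbors interact, and the count of each species is free to vary. Energies are finite real numbers in units of the thermal energy, with no bound on their size or precision.

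Throughout, $N=L^3$, the label set $K$ has fixed size $k\ge2$, and $L$ is sufficiently large. Asymptotic notation refers to $L\to\infty$ unless stated otherwise. We write $[n]=\{1,\dots,n\}$, and $e_1,e_2,e_3$ are the coordinate vectors.

### 2.2 Model formalization

#### 2.2.1 Anisotropic model

The set of positions is $V=(\mathbb Z/L\mathbb Z)^3$. A *molecule* is a pair $(a,o)$, where $a$ belongs to a finite set $M$ of *species* (species types in [6]) and $o\in SO(3,\mathbb Z)$ is one of 24 orientations. A rotation $\rho$ acts by $\rho(a,o)=(a,\rho o)$.

A *contact* $(i,j,u)$ consists of two molecules and the unit displacement $u$ from the first to the second. *Equivalence* of contacts is generated by

$$(i,j,u)\equiv(j,i,-u),\qquad (i,j,u)\equiv(\rho i,\rho j,\rho u).$$

Two distinct species thus have $6\cdot24=144$ classes of contacts. In particular, as in the formal definition of [6], the energy of two abutting faces may depend on their relative twist.

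The group $\Gamma$ generated by lattice translations and rotations has order $24N$. It acts on configurations by moving the molecules and rotating their orientations.

#### 2.2.2 Isotropic model with a boundary

The set of positions is $V=\{0,\dots,L-1\}^3$, and a molecule is just a species. Each position of $\{-1,\dots,L\}^3\setminus V$ permanently holds its own *boundary species*, which occurs nowhere else. We do not count these $O(L^2)$ species in $M$, and we ignore contacts between two of them. Contacts are equivalent when they involve the same unordered pair of species. In this model $\Gamma$ is the trivial group.

#### 2.2.3 A common notation

A *model* consists of $M$, a labeling $\mathcal K:M\to K$, an energy for each species in $M$, and an energy for each class of contacts. We specify an energy $G$ by its *weight* $e^{-G}$, which can be any positive number.

A *configuration* places a molecule at each position of $V$. Its weight is the product of the weights of its molecules and its contacts, with one contact per lattice edge. The Boltzmann distribution is proportional to this weight. Reading the labels gives a $\Gamma$-invariant distribution $P_{\mathcal K}$ on the set $K^V$ of *label configurations*.

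Let $s\ge k^N/|\Gamma|$ be the number of $\Gamma$-orbits in $K^V$. The number $\nu(m)$ of energies in a model with $m$ species satisfies $\nu(m)\ge m^2/2$ and

$$\nu(m)=\kappa m^2+O(Nm),\qquad \kappa=\begin{cases}72&\text{anisotropic},\\ 1/2&\text{isotropic}.\end{cases}\tag{1}$$

All statements below apply to both models.

### 2.3 Species counts and covering numbers

Write $D_{\rm KL}(Q\|P)=\sum Q\ln(Q/P)$. We use Pinsker's inequality, the chain rule, and the data-processing inequality for this divergence [7].

▶ **Definition 1.** *A* target *is a $\Gamma$-invariant distribution on $K^V$. For $\varepsilon>0$, let $m(\varepsilon)$ be the least $m$ such that every target $Q$ has a model with at most $m$ species and $D_{\rm KL}(Q\|P_{\mathcal K})<\varepsilon$. Let $m(0)$ be the least $m$ such that every strictly positive target $Q$ has a model with at most $m$ species and $P_{\mathcal K}=Q$.*

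For upper bounds it suffices to treat strictly positive targets. Indeed, let $Q'=(1-\gamma)Q+\gamma U$ with $U$ uniform, and let $\operatorname{Ent}$ denote entropy. Since $Q\le Q'/(1-\gamma)$,

$$D_{\rm KL}(Q\|P)\le\frac{\operatorname{Ent}(Q')+D_{\rm KL}(Q'\|P)}{1-\gamma}-\operatorname{Ent}(Q).\tag{2}$$

If $m$ species achieve error at most $\varepsilon'$ on all strictly positive targets, taking $\gamma$ small shows that $m(\varepsilon)\le m$ for every $\varepsilon>\varepsilon'$. In particular, $m(\varepsilon)\le m(0)$.

A set of distributions on $r$ points is an *$\varepsilon$-cover* if for every distribution $Q$ on these points it contains some $P$ with $D_{\rm KL}(Q\|P)\le\varepsilon$. Let $C_r(\varepsilon)$ be the least size of an $\varepsilon$-cover made of strictly positive distributions. Such covers, and the rate $\frac12\ln(1/\varepsilon)$, are studied in [1, 13]. Appendix A.1 proves the facts that we need.

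▶ **Lemma 2.** *For every $\varepsilon>0$ the limit $h(\varepsilon)=\lim_{r\to\infty}r^{-1}\ln C_r(\varepsilon)$ exists. The function $h$ is positive, continuous and nonincreasing. For $\varepsilon\le1$ and all $r$ we have $C_r(\varepsilon)\le(8/\sqrt\varepsilon)^r$, and $h(\varepsilon)=\frac12\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

Since each $C_r$ is nonincreasing and $h$ is continuous,

$$r^{-1}\ln C_r(\varepsilon)\to h(\varepsilon_0)\quad\text{whenever } r\to\infty\text{ and }\varepsilon\to\varepsilon_0>0.\tag{3}$$

We also use that the number of nonnegative integer vectors of length $n$ with sum at most $A$ is

$$\binom{\lfloor A\rfloor+n}{n}\le\big(e(1+A/n)\big)^n,\tag{4}$$

and that the right side increases with $n$.

## 3 Impossibility of Universality with Fewer Species

Energies have unbounded precision, so we cannot count parameter settings. Instead we count the distributions that remain distinguishable after rounding. Given $A>0$ and an integer $T\ge1$, the *reading* of a distribution $P$ is the vector with coordinates $\min\{\lfloor AP_i\rfloor,T\}$.

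### 3.1 An accurate cover has many readings

▶ **Lemma 3.** *Let $r\ge18$, $T=\lfloor1/(3\sqrt\varepsilon)\rfloor\ge1$, and $A=rT$. The members of any $\varepsilon$-cover on $r$ points have at least $(T/6)^{r-1}$ distinct readings.*

**Proof.** For $y\in\{0,\dots,T-1\}^{r-1}$, put $Q_i=(y_i+\frac12)/A$ for $i<r$, and put the remaining mass on the last point. Take $P$ in the cover with $D_{\rm KL}(Q\|P)\le\varepsilon$, and let $z$ be its reading. If $z_i\ne y_i$, then

$$A|P_i-Q_i|\ge|z_i-y_i|-\tfrac12\ge\tfrac12|z_i-y_i|.$$

Pinsker's inequality gives $\sum_{i<r}|z_i-y_i|\le2A\sqrt{2\varepsilon}\le\frac{2\sqrt2}{3}r\le r-1$. The number of $v\in\mathbb Z^{r-1}$ with $\|v\|_1\le r-1$ is at most $\sum_v2^{r-1-\|v\|_1}=6^{r-1}$. So each reading arises from at most $6^{r-1}$ of the $T^{r-1}$ vectors $y$. ◀

### 3.2 Models with few energies have few readings

We use the following form of Warren's theorem [14], due to Goldberg and Jerrum [9]. If $n\ge\nu$, then $n$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(8edn/\nu)^\nu$ sign patterns in $\{-,0,+\}^n$.

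The *orbit distribution* of a model is the distribution that $P_{\mathcal K}$ induces on the $s$ orbits.

▶ **Lemma 4.** *If $\nu=\nu(m)\le s$, the orbit distributions of all models with at most $m$ species have at most $k^{m+1}(56eNsT/\nu)^\nu$ distinct readings.*

**Proof.** Fix the number of species and their labels, in one of at most $k^{m+1}$ ways. Let $Z_O$ be the total weight of the configurations whose label configuration lies in the orbit $O$. A configuration has $N$ molecules and at most $6N$ contacts, so $Z_O$ is a polynomial of degree at most $7N$ in at most $\nu$ weights. The reading is determined by the signs of the $sT$ polynomials $AZ_O-t\sum_{O'}Z_{O'}$ with $t\in[T]$. ◀

▶ **Theorem 5.** *Let $\varepsilon=\varepsilon(L)>0$ be bounded, and put $h=h(\varepsilon)$. Then*

$$\kappa\, m(\varepsilon)^2\ge(1-o(1))\,\frac{s\,h}{h+\ln N}.$$

**Proof.** By passing to subsequences we may assume that $\varepsilon\to\varepsilon_0\ge0$. By Lemma 2, $h$ is bounded below by a positive constant. Put $m=m(\varepsilon)$, which we may assume to be finite.

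The divergence between two invariant distributions equals the divergence between the induced distributions on orbits. Hence the orbit distributions of models with at most $m$ species form an $\varepsilon$-cover on $s$ points. We claim that $A$ and $T$ can be chosen so that $\ln T\le h+o(\ln N)$ and this cover has at least $e^{(1-o(1))sh}$ readings.

If $\varepsilon_0=0$, the claim follows from Lemma 3, because $h\to\infty$ and $\ln T=h+O(1)$.

If $\varepsilon_0>0$, take $T=\lceil\ln N\rceil$ and $A=s\sqrt T$. For $P$ in the cover, put $y_i=\lfloor AP_i\rfloor$, and let $P'$ be the distribution proportional to $(y_i+1)_i$. Then

$$P'_i\ge\frac{AP_i}{A+s}=\frac{P_i}{1+T^{-1/2}},$$

so the distributions $P'$ form a strictly positive $(\varepsilon+T^{-1/2})$-cover. By (3), at least $e^{(1-o(1))sh}$ vectors $y$ occur. A reading determines $y$ except at the coordinates where the reading equals $T$. There are at most $A/T$ of these, and the entries of $y$ there sum to at most $A$. By (4), each reading comes from at most $(e(1+T))^{A/T}=e^{o(s)}$ vectors $y$. This proves the claim.

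Put $\phi=\nu(m)/s$, and suppose first that $\phi<1$. Then $m\le\sqrt{2s}$, so $k^{m+1}=e^{o(s)}$. The claim and Lemma 4 give

$$(1-o(1))\,h\le\phi\,\big(h+(1+o(1))\ln N+\ln(1/\phi)\big).$$

If $\phi\le1/\ln^2N$, the right side would be $o(h)$. Thus $\ln(1/\phi)=o(\ln N)$, and $\phi\ge(1-o(1))h/(h+\ln N)$. This last inequality also holds when $\phi\ge1$. It makes $\nu(m)$ exponentially large in $N$, so (1) gives $\nu(m)\sim\kappa m^2$. ◀

## 4 A Shared Interaction Table Enables Universality with the Fewest Species

Our construction has two kinds of species. Almost all are *table species*, whose mutual interactions store the target. They carry no position, so one table entry can be read at many places in the lattice. The others are *frame species*, which occupy most of the lattice and decide which entries are read. Each frame molecule holds only part of an entry's address, which keeps the number of frame species small.

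### 4.1 The lattice is divided into ports and four connected regions

Let $D=\lceil\ln^2N\rceil$. For each $v\in\{D,2D,\dots,(\lfloor L/D\rfloor-1)D\}^3$, call the pair $(v,v+e_1)$ a *port*, with *left hole* $v$ and *right hole* $v+e_1$. There are $R\sim N/\ln^6N$ ports, and we fix an order on them. Let $H$ be the set of holes and $F=V\setminus H$.

For each port, the four lines in direction $e_3$ through

$$v-e_2,\qquad v+e_2,\qquad v+e_1-e_2,\qquad v+e_1+e_2$$

are called *wires* of kinds 1, 2, 3 and 4. For $f\in[4]$, the region $F_f$ consists of all wires of kind $f$, together with the positions of $F$ that lie on no wire and have third coordinate in $[(f-1)L/4,fL/4)$. The four regions partition $F$, and the following hold.

- **(G1)** The set $F$ and each $F_f$ are connected, and $|F_f|\sim N/4$.
- **(G2)** Every left hole has neighbors in $F_1$ and $F_2$. Every right hole has neighbors in $F_3$ and $F_4$.
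- **(G3)** Distinct holes are at lattice distance 1 or at least 5. No hole is adjacent to a boundary position.

Only (G1) needs comment. In each horizontal layer, the wires and holes lie in well-separated $2\times3$ rectangles, and they fill either the whole rectangle or its two short sides. The rest of the layer is therefore connected, and it touches every wire. Consecutive layers are joined along the vertical line through the origin. Finally, wires and holes occupy only $O(N/D^2)$ positions.

### 4.2 The orbits can be addressed with almost no repetition

Let $q=k^{\lfloor N/5\rfloor}$. A *box* $X$ consists of four lists $X_f:[q]\to K^{F_f}$, with repetitions allowed. For $x\in[q]^4$, let $X(x)$ be the labeling of $F$ that equals $X_f(x_f)$ on each $F_f$.

▶ **Lemma 6.** *There is a family of $B$ boxes, with*

$$Bq^4k^{2R}\sim s\sim k^N/|\Gamma|,$$

*such that every orbit contains a label configuration whose restriction to $F$ is $X(x)$ for some box $X$ of the family and some $x\in[q]^4$.*

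The proof is in Appendix A.2.

A labeling $\eta\in K^H$ shows an ordered pair of labels at each port. Among the pairs that it shows most often, the one that appears first is its *color*. The color appears at $R/k^2$ ports or more. Permuting the set $K^2$ of pairs permutes the colors in the same way, so exactly $k^{2R-2}$ labelings have each color.

The construction depends on two integers $0\le\ell<b\le\ln^4N$, to be chosen later. Cover the labelings of each color by $\lceil k^{2R-2}/b\rceil$ lists $(\eta_1,\dots,\eta_b)$ of labelings of that color, again allowing repetitions. A *block* $\mathcal B$ is one of the $B$ boxes together with one of these lists, and it has the color of its list.

An *address* is a triple $\alpha=(\mathcal B,i,x)$ with $i\in[b]$ and $x\in[q]^4$. It names the label configuration $\beta_\alpha$ that equals $X(x)$ on $F$ and $\eta_i$ on $H$. By Lemma 6, every orbit contains some $\beta_\alpha$.

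Put $J=\lfloor N/\ln^{11}N\rfloor$. A *guess* is a vector $j\in\{0,\dots,J-1\}^\ell$, and a *header* is a triple $\xi=(\mathcal B,i,j)$.

### 4.3 Species and interactions

**Table species.** A *page* is a pair $(c,y)\in K\times[n]$, where $n$ is chosen below. For each page and each $x',x''\in[q]$ there is a table species $(c,y,x',x'')$ with label $c$.

A *slot* $\tau$ of color $(c,c')$ is an ordered pair of pages $((c,y),(c',y'))$ with $y<y'$. In the anisotropic model, a slot also includes a pair $(o,o')$ of orientations. This pair is taken from a fixed set of $24^2/4=144$ representatives for the simultaneous action of the four rotations that fix $e_1$.

For $x\in[q]^4$, let $\tau[x]$ be the contact with displacement $e_1$ whose left molecule is $(c,y,x_1,x_2)$ and whose right molecule is $(c',y',x_3,x_4)$. In the anisotropic model these molecules have orientations $o$ and $o'$.

Distinct pairs $(\tau,x)$ give inequivalent contacts. Indeed, the condition $y<y'$ rules out exchanging the two molecules, and a rotation that relates two such contacts must fix $e_1$. Their weights can therefore be chosen independently.

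There are $\kappa n(n-1)$ slots of each color. Take the least $n$ with

$$\kappa n(n-1)\ge1+(\ell+1)B\lceil k^{2R-2}/b\rceil.\tag{5}$$

Set aside one *neutral* slot of each color, and give every block $\ell+1$ slots $\tau_0,\dots,\tau_\ell$ of its own color. No slot is used twice.

**Frame species.** For each $p\in F$, each header $\xi$, and each $x'\in[q]$, there is a frame species $(p,\xi,x')$. We call $p$ its *tag* and $x'$ its *index*. If $p\in F_f$ and $X$ is the box of $\xi$, its label is the value of $X_f(x')$ at $p$.

▶ **Lemma 7.** *The resulting set $M$ of species satisfies $\kappa|M|^2\sim s(\ell+1)/b$.*

**Proof.** Since $k^{2R-2}/b\to\infty$, (5) gives $\kappa n^2\sim(\ell+1)Bk^{2R-2}/b$. There are $knq^2$ table species, and Lemma 6 gives $\kappa(knq^2)^2\sim s(\ell+1)/b$. In particular, their number is $k^{(1/2+o(1))N}$.

There are $(1+o(1))s/q^4$ pairs $(\mathcal B,i)$ and $J^\ell\le e^{\ln^5N}$ guesses. So the number of frame species is at most $(1+o(1))NsJ^\ell/q^3=k^{(2/5+o(1))N}$, which is negligible. ◀

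**Standard configurations.** Each header $\xi=(\mathcal B,i,j)$ assigns a slot to every port. Take, in order, the ports at which $\eta_i$ shows the color of $\mathcal B$. Assign $\tau_0$ to the first. Then, for $t=1,\dots,\ell$, assign $\tau_t$ to the next $3j_t+\mathbf 1_{i=t}$ of them. There are enough such ports because $2+3bJ\le R/k^2$. Every remaining port receives the neutral slot whose color is the pair that $\eta_i$ shows there.

For $x\in[q]^4$, the *standard configuration* $\sigma_{\xi,x}$ is defined as follows.

- Each $p\in F_f$ holds $(p,\xi,x_f)$, with the identity orientation in the anisotropic model.
- Each port holds the two molecules of $\tau[x]$, where $\tau$ is the slot that $\xi$ assigns to it.

Its label configuration is $\beta_\alpha$ for $\alpha=(\mathcal B,i,x)$, whatever the guess $j$.

The configurations $g\sigma_{\xi,x}$ with $g\in\Gamma$ are called *valid*. They are distinct for distinct $(g,\xi,x)$. The species present determine $\xi$ and $x$, and the position and orientation of any one frame molecule determine $g$.

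A contact involving a frame or boundary molecule is *forbidden* unless it is equivalent to a contact of some standard configuration. Valid configurations have no forbidden contacts, and the next lemma is a near converse.

▶ **Lemma 8.** *A configuration without forbidden contacts is either valid or made entirely of table molecules.*

**Proof.** Suppose that the configuration contains a frame molecule. We first show that, after applying an element of $\Gamma$, it has the following property.

$(\ast)$ Every edge with an endpoint in $F$ carries the same two molecules as it does in some standard configuration.

In the anisotropic model, call a frame molecule *in place* if it sits at its tag with the identity orientation. Apply an element of $\Gamma$ that puts one frame molecule in place. In standard configurations, frame species occur only in place, and no nontrivial rotation fixes an orientation. Hence each contact of a molecule in place occurs, on the same edge, in a standard configuration. Its neighbors in $F$ are then also frame molecules in place. Since $F$ is connected, $(\ast)$ follows. In the isotropic model, $(\ast)$ follows by induction from the boundary, as shown in Appendix A.3.

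By $(\ast)$, adjacent molecules in $F$ have the same header, and adjacent molecules in $F_f$ have the same index. By (G1), there is a single header $\xi$, and a single index $x_f$ on each $F_f$.

Now apply $(\ast)$ to the edges in (G2). At a left hole, the neighbor in $F_1$ forces a table molecule with the page and orientation prescribed by $\xi$, and with first index $x_1$. The neighbor in $F_2$ forces its second index to be $x_2$. The right holes are forced in the same way by $F_3$ and $F_4$. So the configuration is $\sigma_{\xi,x}$. ◀

**Weights.** Choose a number $\delta>0$, a number $\omega(\xi)>0$ for each header, and a number $w(\tau,x)>0$ for each slot $\tau$ of a block and each $x\in[q]^4$. Assign weights as follows.

- The contact $\tau[x]$ has weight $w(\tau,x)$ when $\tau$ belongs to a block.
- Every forbidden contact has weight $\delta^{N^2}$.
- Every table species has weight $\delta$.
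- Every frame species with tag $(0,0,0)$ and header $\xi$, called a *leader*, has weight $\omega(\xi)\delta^{-2R}$.
- All other species and classes of contacts have weight 1.

A valid configuration has one leader and $2R$ table molecules, and its table molecules touch each other only within ports. So for $\xi=(\mathcal B,i,j)$, the weight of $g\sigma_{\xi,x}$ is

$$\omega(\xi)\;w(\tau_0,x)\prod_{t=1}^{\ell}w(\tau_t,x)^{3j_t+\mathbf 1_{i=t}}.\tag{6}$$

The weight of every other configuration is a monomial in the numbers $w$ and $\omega$, multiplied by a positive integer power of $\delta$. If it has a forbidden contact, the exponent of $\delta$ is at least $N^2-2RN>0$. Otherwise the exponent is $N$, by Lemma 8.

### 4.4 Exact universality for strictly positive targets

▶ **Theorem 9.** *The least number of species that represents every strictly positive target exactly, with finite energies, satisfies $\kappa\,m(0)^2\sim s$.*

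**Proof.** The lower bound follows from $m(0)\ge m(e^{-N})$ and Theorem 5.

For the upper bound take $b=1$ and $\ell=0$, so that $\kappa|M|^2\sim s$ by Lemma 7. Set $\omega=1$. Each address $\alpha=(\mathcal B,1,x)$ now has its own number $w_\alpha=w(\tau_0,x)$. By (6), this is the weight of each of its $|\Gamma|$ valid configurations.

For each orbit $O$, let $n_O\ge1$ be the number of addresses with $\beta_\alpha\in O$. Introduce a variable $y_O$, and put $w_\alpha=y_O/n_O$ for these addresses. The total weight of the configurations whose label configuration lies in $O$ is

$$Z_O(y,\delta)=|\Gamma|\,y_O+\delta\,E_O(y,\delta),$$

where $E_O$ is a polynomial.

Let $Q$ be a strictly positive target. At $\delta=0$, the equations $Z_O(y,\delta)=|\Gamma|Q(O)$ have the positive solution $y_O=Q(O)$, and their Jacobian in $y$ is $|\Gamma|$ times the identity. By the implicit function theorem, they have a positive solution for all small $\delta>0$. The resulting model has finite energies and gives each orbit probability $Q(O)$. Both $P_{\mathcal K}$ and $Q$ are invariant, so they are equal. ◀

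### 4.5 The optimal trade-off between species and error

When some error is allowed, $\ell+1$ table entries can serve $b$ addresses. Each of the last $\ell$ entries holds a large integer part and a small real part. The real parts set $\ell$ of the probabilities. The integer parts together name a member of a cover, which approximates the remaining $b-\ell$ probabilities. The system reads that name by comparing all guesses, of which only the correct one keeps appreciable weight.

▶ **Theorem 10.** *If $\varepsilon=\varepsilon(L)>0$ is bounded, then*

$$\kappa\,m(\varepsilon)^2\sim\frac{s\,h(\varepsilon)}{h(\varepsilon)+\ln N}.$$

**Proof.** Theorem 5 gives the lower bound. Write $h=h(\varepsilon)$. For those $L$ with $h\ge\ln^2N$, the upper bound follows from $m(\varepsilon)\le m(0)$ and Theorem 9. Assume from now on that $h<\ln^2N$.

*Choice of $\ell$ and $b$.* Put

$$r=\lceil\ln^2N\rceil,\qquad\varepsilon'=(1-1/N)\varepsilon,\qquad\ell=\left\lceil\frac{\ln C_r(\varepsilon')}{\ln J}\right\rceil,\qquad b=\ell+r.$$

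We have $\ln C_r(\varepsilon')\le(1+o(1))rh$. This follows from Lemma 2 along subsequences on which $\varepsilon\to0$, and from (3) along subsequences on which $\varepsilon$ has a positive limit. Since $\ln J\sim\ln N$ and $rh/\ln N\to\infty$, we get $\ell+1\le(1+o(1))rh/\ln N$. Hence $b\le\ln^4N$, and Lemma 7 gives

$$\kappa|M|^2\sim s\,\frac{\ell+1}{\ell+r}\le(1+o(1))\frac{s\,h}{h+\ln N}.$$

As $J^\ell\ge C_r(\varepsilon')$, there is a strictly positive $\varepsilon'$-cover $(\pi_j)_j$ on the $r$ points $\ell+1,\dots,b$, indexed by the guesses with repetitions allowed.

*Choice of weights.* Let $Q$ be a strictly positive target. Divide the mass of each orbit equally among the addresses that name its members. This gives a strictly positive distribution $\widetilde Q$ on addresses.

Fix a block $\mathcal B$ and a point $x\in[q]^4$, and write

$$Q_i=\widetilde Q(\mathcal B,i,x),\qquad\mu=\sum_{i>\ell}Q_i,\qquad y_t=\ln(Q_t/\mu)\quad(t\in[\ell]).$$

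Choose a guess $a$ with $D_{\rm KL}\big((Q_i/\mu)_{i>\ell}\,\|\,\pi_a\big)\le\varepsilon'$. With $\lambda>0$ and $|\cdot|$ the Euclidean norm, set

$$w(\tau_0,x)=\mu\,e^{-3\lambda|a|^2-3y\cdot a},\qquad w(\tau_t,x)=e^{2\lambda a_t+y_t}\quad(t\in[\ell]).$$

These choices do not conflict for different pairs $(\mathcal B,x)$, since blocks have disjoint sets of slots. For the leaders, set

$$\omega(\mathcal B,i,j)=\begin{cases}e^{-3\lambda|j|^2-2\lambda j_i}&i\le\ell,\\ e^{-3\lambda|j|^2}\,\pi_j(i)&i>\ell.\end{cases}$$

This depends only on the header, as required.

*Correctness.* Put $v=j-a$. Substitution in (6) shows that a valid configuration with address $(\mathcal B,i,x)$ and guess $j$ has weight

$$\begin{cases}Q_i\,\exp\big(-\lambda(3|v|^2+2v_i)+3y\cdot v\big)&i\le\ell,\\[2pt] \mu\,\pi_j(i)\,\exp\big(-3\lambda|v|^2+3y\cdot v\big)&i>\ell.\end{cases}$$

A nonzero integer vector satisfies $3|v|^2+2v_i\ge|v|^2\ge1$. So as $\lambda\to\infty$, the weight tends to zero unless $j=a$. For $j=a$ it equals

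$$\widetilde P(\mathcal B,i,x)=\begin{cases}Q_i&i\le\ell,\\ \mu\,\pi_a(i)&i>\ell.\end{cases}$$

This defines a strictly positive distribution $\widetilde P$ on addresses. Each pair $(\mathcal B,x)$ contributes at most $\mu\varepsilon'$ to $D_{\rm KL}(\widetilde Q\|\widetilde P)$, so this divergence is at most $\varepsilon'$.

Let $\Phi$ be the random map that sends an address $\alpha$ to $g\beta_\alpha$, with $g$ uniform in $\Gamma$. Its output is uniform on the orbit of $\beta_\alpha$, even when $\beta_\alpha$ has symmetries. Hence $\Phi\widetilde Q=Q$. If first $\delta\to0$ and then $\lambda\to\infty$, the label distribution $P_{\mathcal K}$ tends to $\Phi\widetilde P$. By data processing,

$$D_{\rm KL}(Q\|\Phi\widetilde P)\le D_{\rm KL}(\widetilde Q\|\widetilde P)\le\varepsilon'.$$

The distribution $\Phi\widetilde P$ is strictly positive, so the divergence is continuous there. Some finite $\lambda$ and some $\delta>0$ therefore give error at most $(\varepsilon'+\varepsilon)/2$. By (2), $m(\varepsilon)\le|M|$. ◀

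Lemma 6 gives $s/\kappa\sim m_*^2$. Together with Lemma 2, this makes the two theorems explicit.

▶ **Corollary 11.** *Fix $k\ge2$ and let $N=L^3\to\infty$. Let $m_*=\sqrt{k^N/(1728N)}$ for the periodic anisotropic model, and $m_*=\sqrt{2k^N}$ for the isotropic model with a boundary. Then $m(0)\sim m_*$, and*

$$m(\varepsilon)\sim m_*\sqrt{\frac{\ln(1/\varepsilon)}{\ln(N^2/\varepsilon)}}\ \ \text{ if }0<\varepsilon\to0,\qquad m(\varepsilon)\sim m_*\sqrt{\frac{h(\varepsilon)}{\ln N}}\ \ \text{ if }\varepsilon>0\text{ is fixed}.$$

## 5 Discussion

Measured in species, accuracy is inexpensive. Reaching error $N^{-c}$, for a constant $c>0$, takes a fraction $\sqrt{c/(c+2)}$ of the species needed for exact representation. Settling for a constant error saves only a factor of order $\sqrt{\ln N}$. Moreover, our species and their labels do not depend on the target, so only the energies need to be retuned. The lower bound allows all of these to depend on the target, and shows that this freedom brings no asymptotic gain.

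A standard way to make a position-dependent model translation invariant is to keep a separate copy of its states for each position. This accounts for a factor $N$ both in [6] and in the matrix product bound quoted from [3]. Our construction makes such copies only of the frame species, which are a vanishing fraction of the total. The symmetry of the targets then becomes a saving of $\sqrt{|\Gamma|}$, because each orbit is stored about once on average.

The results concern worst-case targets and equilibrium alone. The layout requires very large lattices, and the energies are both strong and finely tuned. Thus the question in [6] about universality with liquid-like energies remains open here, as do the questions about structured targets and canonical ensembles. Theorem 5 continues to hold under any restriction on the energies, but the matching constructions need not survive one. It would be interesting to learn how the optimal number of species changes when the precision of each energy is limited.

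## A Appendix

### A.1 Proof of Lemma 2

**Proof.** For a nonnegative vector $P$ and a positive vector $U$, put

$$I(P\|U)=\sum_i\big(P_i\ln(P_i/U_i)-P_i+U_i\big).$$

Every summand is nonnegative. If $P$ is a distribution, then $D_{\rm KL}(P\,\|\,U/\sum_iU_i)\le I(P\|U)$, with equality when $U$ is a distribution. So we may build covers from unnormalized vectors, using $I$. Deleting a coordinate shows that $C_r(\varepsilon)$ is nondecreasing in $r$.

*An explicit cover.* Let $0<\gamma\le1$ and $\zeta=\sqrt{\gamma/(3r)}$. Given $P\ge0$ on $r$ points with total mass at most 1, put $n_i=\lfloor\sqrt{P_i}/\zeta\rfloor$ and $U_i=(n_i+1)^2\zeta^2$. With $x=\sqrt{P_i}$ and $y=\sqrt{U_i}$, the $i$th summand of $I(P\|U)$ is at most

$$2x^2(x/y-1)+y^2-x^2=(y-x)^2(y+2x)/y\le3\zeta^2.$$

Thus $I(P\|U)\le\gamma$. By Cauchy–Schwarz, $\sum_i n_i\le r\sqrt{3/\gamma}$. By (4), at most $(e(1+\sqrt{3/\gamma}))^r\le(8/\sqrt\gamma)^r$ vectors $U$ occur. This proves the stated bound on $C_r$.

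*Existence and continuity.* Let $\overline h$ and $\underline h$ be the upper and lower limits of $r^{-1}\ln C_r$. Both are finite and nonincreasing. Divide $nr$ points into $n$ groups of $r$, and approximate the group masses and the conditional distributions separately. The chain rule gives

$$C_{nr}(\varepsilon+\gamma)\le C_n(\gamma)\,C_r(\varepsilon)^n.$$

Let $n\to\infty$, using monotonicity in the number of points. Then $\overline h(\varepsilon+\gamma)\le r^{-1}\big(\ln(8/\sqrt\gamma)+\ln C_r(\varepsilon)\big)$ for every $r$, and so

$$\overline h(\varepsilon+\gamma)\le\underline h(\varepsilon)\qquad(0<\gamma\le1).\tag{7}$$

Next, let $n\ge\varepsilon/2$ and divide the $r$ points into $n$ groups of size at most $\lceil r/n\rceil$. If $I(P\|U)\le\varepsilon$, removing the group with the largest contribution leaves at most $(1-1/n)\varepsilon$. On that group, replace $U$ by a vector from the explicit cover with $\gamma=\varepsilon/(2n)$. This gives

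$$C_r\big((1-\tfrac1{2n})\varepsilon\big)\le C_r(\varepsilon)\cdot n\cdot\big(8\sqrt{2n/\varepsilon}\big)^{\lceil r/n\rceil},$$

and hence

$$\overline h\big((1-\tfrac1{2n})\varepsilon\big)\le\overline h(\varepsilon)+\tfrac1n\ln\big(8\sqrt{2n/\varepsilon}\big).$$

Apply this at $\varepsilon$ and at $\varepsilon/(1-\frac1{2n})$, and let $n\to\infty$. It follows that the monotone function $\overline h$ is continuous. Letting $\gamma\to0$ in (7) now gives $\overline h=\underline h$.

*Positivity.* Put $a=\lfloor e^{-2-\varepsilon}r\rfloor$, and consider the uniform distributions on subsets $S$ of size $a$. Such a distribution has divergence at most $\varepsilon$ from $P$ exactly when $\prod_{i\in S}P_i\ge(ae^\varepsilon)^{-a}$. Since

$$\sum_{|S|=a}\prod_{i\in S}P_i\le1/a!\le(e/a)^a,$$

a single $P$ serves at most $e^{(1+\varepsilon)a}$ subsets. There are $\binom ra\ge(r/a)^a\ge e^{(2+\varepsilon)a}$ subsets. Therefore $C_r(\varepsilon)\ge e^a$, and $h(\varepsilon)\ge e^{-2-\varepsilon}$.

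*Small $\varepsilon$.* Lemma 3, whose proof does not use the present lemma, gives $h(\varepsilon)\ge\ln\big(\lfloor1/(3\sqrt\varepsilon)\rfloor/6\big)$. The explicit cover gives $h(\varepsilon)\le\ln(8/\sqrt\varepsilon)$. ◀

### A.2 Proof of Lemma 6

**Proof.** In the isotropic model, $q$ divides each $k^{|F_f|}$. Partition each $K^{F_f}$ into lists of length $q$, and take all combinations as boxes. Then $Bq^4k^{2R}=k^N=s$.

In the anisotropic model, we select from each orbit the configurations whose smallest local pattern lies at a prescribed place. Let $W$ be a cube of positions with side $c=2\lceil\ln N\rceil$. The *view* of $\beta\in K^V$ from $g\in\Gamma$ is $(\beta(gp))_{p\in W}\in K^W$.

*Almost all label configurations have pairwise distinct views.* Let $g\ne g'$. If they have the same rotation part, then $gp\ne g'p$ for all $p$. Otherwise their rotation parts differ on some $e_t$, and $g$ and $g'$ cannot agree at both $p$ and $p+e_t$. As $c$ is even, in both cases $gp\ne g'p$ for at least $c^3/2$ points $p\in W$.

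The graph with these edges $\{gp,g'p\}$ has at least $c^3/2$ nonisolated vertices, so it contains a forest with at least $c^3/4$ edges. For uniformly random $\beta$, the two views therefore agree with probability at most $k^{-c^3/4}$. The probability that any two views agree is at most $|\Gamma|^2k^{-c^3/4}=o(1/N)$.

*A small set meets every orbit.* Let $\Gamma_0$ consist of those $g$ for which $gW$ lies inside a single region $F_f$. A uniformly placed cube meets a wire or a hole with probability $O(c^2/D^2)$. It crosses one of the four horizontal cuts with probability $O(c/L)$. Thus $|\Gamma_0|\sim|\Gamma|$.

Fix $g_0\in\Gamma_0$. Given a total order on $K^W$, let $S$ be the set of $\beta$ whose view from $g_0$ is less than or equal to its view from every $g\in\Gamma_0$. The set $S$ meets every orbit: if the least view of $\beta$ over all of $\Gamma$ is from $g_1$, then $\beta\circ g_1g_0^{-1}\in S$.

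Choose the order uniformly at random. A configuration with pairwise distinct views belongs to $S$ with probability $1/|\Gamma_0|$. So for some order,

$$|S|\le k^N\big(1/|\Gamma_0|+o(1/N)\big)=(1+o(1))\,k^N/|\Gamma|.$$

*This set splits into boxes.* Prescribe the view $z\in K^W$ from $g_0$. This prescription, and each of the conditions that define $S$, then involves the labels of only one region. Hence $S$ is a disjoint union of products,

$$S=\bigsqcup_{z\in K^W}Y^z_1\times Y^z_2\times Y^z_3\times Y^z_4\times K^H,\qquad Y^z_f\subseteq K^{F_f}.$$

Cover each $Y^z_f$ by $\lceil|Y^z_f|/q\rceil$ lists of length $q$. For each $z$, take all combinations of these lists as boxes. Expanding the product below, and using $q\le k^{|F_f|}$, gives

$$Bq^4k^{2R}\le k^{2R}\sum_z\prod_{f=1}^4\big(|Y_f^z|+q\big)\le|S|+15\,k^{c^3}q\,k^{N-\min_f|F_f|}.$$

By (G1), the last term is $k^{(19/20+o(1))N}$. Since $S$ meets every orbit,

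$$k^N/|\Gamma|\le s\le|S|\le Bq^4k^{2R}\le(1+o(1))\,k^N/|\Gamma|.\qquad◀$$

### A.3 Property $(\ast)$ in the isotropic model

**Proof.** Give each boundary molecule its own position as a tag. In a configuration without forbidden contacts, two tagged molecules can touch only if their tags are adjacent. A tagged molecule can touch a table molecule only if its tag is adjacent to a hole.

We prove the following by induction on the coordinate sum of $p\in V$: either $p$ holds a frame molecule with tag $p$, or $p$ is a hole and holds a table molecule.

The three positions $p_t=p-e_t$ either belong to the boundary or are covered by the induction hypothesis. Their only common neighbor in $\mathbb Z^3$ is $p$. They are pairwise at distance 2, so at most one of them is a hole. We repeatedly use the consequence of (G3) that two holes at even distance at most 4 are equal.

*Case 1: none of the $p_t$ is a hole.* A frame molecule at $p$ has a tag adjacent to all three $p_t$, so its tag is $p$. If $p$ holds a table molecule, each $p_t$ is adjacent to a hole. These holes are pairwise at even distance at most 4, so they coincide. The common hole must be $p$.

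*Case 2: one of the $p_t$ is a hole.* The argument is symmetric in the coordinates, so let $p_1$ be the hole. The common neighbors of $p_2$ and $p_3$ are $p$ and $p'=p-e_2-e_3$. The position $p'$ is at distance 3 from $p_1$. By (G3), it is neither a hole nor adjacent to one.

A frame molecule at $p$ has tag $p$ or $p'$. It touches the table molecule at $p_1$, which rules out $p'$. If instead $p$ holds a table molecule, then $p_2$ and $p_3$ are adjacent to holes, which coincide as in Case 1. The common hole is not $p'$, so it is $p$.

This completes the induction. Every position of $F$ now holds a frame molecule with the correct tag, and every hole holds a table molecule. Each contact involving a frame molecule has the same pair of species as some contact of a standard configuration. If both molecules are tagged, their tags show that the two contacts lie on the same edge. If one is a table molecule, the same holds because no position is adjacent to two holes. This is $(\ast)$. ◀
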